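\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Po}{\mathrm{PoLDP}}
\newcommand{\APo}{\mathrm{APoLDP}}
\newcommand{\diag}{\mathrm{diag}}

\title{Local Differential Privacy Meets Generalized Scoring Rules -\\ Exact Resilience under Voter Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a poll is protected by local differential privacy (LDP), an attacker who deletes voters no longer knows whom to delete. Tao, Chen, Xu and Shi measured the resulting increase in cost by a ratio called PoLDP. For plurality, under a sign condition on the posterior probabilities, they showed that its large-population limit is given by a linear program, whatever winning probability $\xi$ the attacker requires. We remove both restrictions. For every generalized scoring rule with rational scores and every LDP mechanism with finitely many outputs, we determine the limit for all but countably many $\xi$. For positional scoring rules and full-rank mechanisms, we determine it for all $\xi$. For positional scoring rules, the linear program is correct for all $\xi$ if and only if an explicit matrix game has nonzero value, and we then also find the cost up to $o(\sqrt n)$ for $n$ voters. For plurality, we deduce a closed form for randomized response with any number of candidates, and the exact worst case over all $\epsilon$-LDP mechanisms.
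\end{abstract}

\section{Introduction}

This paper is about an attacker who removes voters from an election after reading a privatized poll. We ask how many voters must be removed, compared with the number needed when all preferences are known. The question and the following model are due to Tao et al.~\cite{tao}.

\begin{itemize}
\item {\it Election setting:} There are $m$ candidates and $n$ voters. Each voter has a true type, namely the ballot that he or she will cast. Tao et al.\ treat plurality, and we allow generalized scoring rules.
\item {\it LDP mechanism:} Each voter randomizes the true type once, independently of the others, and publishes the outcome as a reported type. The election itself uses the true types.
\item {\it Attack model:} The attacker knows all reports and the total number of voters of each true type. The {\it manipulation cost} is the least number of deletions after which a designated candidate wins with probability at least $\xi$.
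\end{itemize}

\noindent\textbf{Measuring the impact of LDP mechanisms.}
The power of LDP is
$$\Po=\frac{\text{expected manipulation cost given the reported types}}{\text{manipulation cost given the true types}},$$
and APoLDP is its limit as $n\to\infty$. Let candidate $1$ be the designated one, and let $q_{ij}$ be the posterior probability that a voter who reports $j$ supports candidate $i$. The main theorem of \cite{tao} concerns plurality and assumes that
\begin{equation}\label{eq:sign}
\text{for each } j,\quad\text{either } q_{ij}>q_{1j} \text{ for all } i\ge2,\quad\text{or } q_{ij}<q_{1j}\text{ for all } i\ge 2.
\end{equation}
It states that APoLDP is then independent of $\xi$, and is computed by the linear program in which all counts are replaced by their means. Condition~\eqref{eq:sign} is restrictive. For randomized response with $m\ge3$, applying it to the report of the leading candidate shows that the designated candidate must be strictly last. An attack in favor of the runner-up is therefore not covered.

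\smallskip
\noindent\textbf{Our contributions.}
Theorem~\ref{thm:main} gives a formula for APoLDP with no sign condition. It covers every generalized scoring rule with rational scores, including Borda, Copeland, maximin and instant runoff, and every LDP mechanism with finitely many outputs. The formula holds outside a countable set of values of $\xi$. That set is empty for positional scoring rules with full-rank mechanisms, and in particular for plurality with either of the mechanisms studied in \cite{tao}. The theorem also gives a necessary and sufficient condition for APoLDP to be independent of $\xi$.

For positional scoring rules, Theorem~\ref{thm:tri} turns this into a trichotomy governed by the value $v$ of a matrix game. If $v>0$, the linear program is correct, and we identify the next term of the cost, at scale $\sqrt n$. If $v<0$, the attacker must delete all but $O(1)$ voters in expectation. If $v=0$, the limit depends on $\xi$. Thus $v\ne0$, which follows from \eqref{eq:sign}, is the weakest hypothesis under which the conclusion of Tao et al.\ holds.

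We then specialize to plurality. For two candidates we evaluate APoLDP at the security threshold, which corrects the value stated for that point in \cite{tao}. For any number of candidates we give a closed form for randomized response, which was obtained there only for $m=2$. We also find the least value of APoLDP over all $\epsilon$-LDP mechanisms.

\smallskip
\noindent\textbf{Related works.}
LDP was formalized by Kasiviswanathan et al.~\cite{kas}. Kairouz et al.~\cite{kov} optimize information-theoretic utilities over all $\epsilon$-LDP mechanisms, and Cheu et al.~\cite{cheu} study users who send false reports. Hillebrand et al.~\cite{hill} bound the margin needed to publish the correct winner privately. There the noise affects the announced outcome, whereas here it affects only what the attacker knows. We know of no earlier improvement of the main theorem of \cite{tao}.

Electoral control goes back to Bartholdi et al.~\cite{btt}. Kouteck\'y et al.~\cite{kou} study bribery and control in a continuum of voters whose types are known. Generalized scoring rules are due to Xia and Conitzer~\cite{xc}. We use their description by hyperplanes, given by Mossel et al.~\cite{mpr} in an analysis of coalitions of size $\Theta(\sqrt n)$ in elections with independent votes.

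Our probabilistic tools are standard. Analyzing a sum of independent variables conditioned on another sum is a classical method; see Holst~\cite{holst} and Janson~\cite{janson}. Gaussian limits for reports from a population of fixed composition also appear in work on the shuffle model~\cite{shvets}. What we add is the analysis of the attacker's optimization under this conditional law.

\section{Preliminary}

True types lie in $\{1,\dots,d\}$, where $d\ge2$, and reported types lie in $\{1,\dots,k\}$. For a nonnegative vector $x$ we write $|x|=\one\cdot x$. The Euclidean norm is $\|\cdot\|$, the standard normal distribution function is $\Phi$, and $\Rightarrow$ denotes convergence in distribution. Inequalities and floors of vectors are coordinatewise.

\begin{definition}
Let $p_{ju}$ be the probability that a mechanism $\cR$ reports $j$ on input $u$. For $0<\epsilon<\infty$, the mechanism is $\epsilon$-LDP if $p_{ju}\le e^\epsilon p_{ju'}$ for all $j,u,u'$.
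\end{definition}

\noindent\textbf{Design Matrix:}
This is the $k\times d$ matrix $P=(p_{ju})$, with columns $p_u$. We discard reports that never occur, so all its entries are positive. The two mechanisms of \cite{tao} have $k=d=m$. Randomized response has $p_{uu}=e^\epsilon/(m-1+e^\epsilon)$ and $p_{ju}=1/(m-1+e^\epsilon)$ for $j\ne u$. The Laplace mechanism adds Laplace noise of scale $(m-1)/\epsilon$ to $u$ and rounds to the nearest point of $\{1,\dots,m\}$.

\smallskip
\noindent\textbf{From Reported Type to True Type:}
Let $\lambda_u>0$ be the fraction of voters of true type $u$. Put
$$\hat\tau=P\lambda,\qquad q_{uj}=\lambda_up_{ju}/\hat\tau_j .$$
The columns $q_j$ of $Q=(q_{uj})$ are positive probability vectors. Also $Q\hat\tau=\lambda$, and $Q$ has the same rank as $P$.

\smallskip
\noindent\textbf{Voting Rules:}
Fix nonzero vectors $a_1,\dots,a_L\in\mathbb Z^d$. A {\it cell} is a nonempty set consisting of all $x\in\R^d$ for which $a_1\cdot x,\dots,a_L\cdot x$ have prescribed signs in $\{-,0,+\}$. It is open if none of these signs is $0$. We assume that there is a union of cells $W$ such that the designated candidate $C_1$ is a co-winner for a nonzero histogram $x$ of ballots exactly when $x\in W$. We call such a rule a {\it hyperplane rule}. Every generalized scoring rule with rational scores is of this kind, because its outcome depends only on comparisons between finitely many rational linear functions of $x$; see \cite{mpr} for examples. As in \cite{tao}, deleting everybody makes $C_1$ a co-winner.

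An open cell is {\it winning} if it lies in $W$, and {\it losing} otherwise. Define
$$W^+=\bigcup_{D\text{ winning}}\overline D,\qquad W^-=\R^d\setminus\bigcup_{D\text{ losing}}\overline D .$$
The closures of the open cells cover $\R^d$, so $W^-\subseteq W^+\subseteq\overline W$.

The rule is {\it convex} if $W=\{x:a_l\cdot x\ge0\text{ for all }l\}$ and $W$ has an interior point. In that case $W^+=W$ and $W^-=\{x:a_l\cdot x>0\text{ for all }l\}$. Every nontrivial positional scoring rule with rational scores is convex, with $a_l\cdot x$ proportional to the lead of $C_1$ over its $l$-th rival. For plurality we take $d=m$, and the leads are $x_1-x_i$.

\section{Formal Definition of PoLDP}

The rule, $P$ and $\lambda$ stay fixed as $n$ grows. The voting system $\cS$ has a deterministic histogram $\nu=n\lambda+O(1)$ of true types, with $|\nu|=n$. The letters $C,c$ denote positive constants that depend only on these data and may change from line to line.

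Let $f(\cS)$ be the manipulation cost when the true types are known. We assume throughout that $\lambda\notin\overline W$. For plurality this says that $\lambda_1<\max_i\lambda_i$, so that there is something to attack.

\smallskip
\noindent{\it $\bullet$ Realizations:}
The attacker observes the histogram $N=n\tau$ of reported types. Put $g_n=\sqrt n(\tau-\hat\tau)$. The reports are independent, so $\E\|g_n\|^2=O(1)$ and
\begin{equation}\label{eq:G}
g_n\Rightarrow G\sim\mathcal N\Big(0,\ \sum_u\lambda_u\big(\diag(p_u)-p_up_u^{\top}\big)\Big).
\end{equation}
The vector $G$ has a density on $\{g\in\R^k:\one\cdot g=0\}$. The letter $g$ always denotes a point of this subspace.

\smallskip
\noindent{\it $\bullet$ Winning Probability:}
It is convenient to count the voters who remain. The attacker chooses an integer vector $0\le s\le N$, retains $s_j$ uniformly random voters among those who reported $j$, and deletes the rest. Let $\Gamma$ be the histogram of the true types of the retained voters. The winning probability is $\pi(s\mid N)=\Pr[\Gamma\in W\mid N]$ for $s\neq0$, and $\pi(0\mid N)=1$.

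\begin{definition}[\cite{tao}]
For $\xi\in(0,1)$, let $K_n=\max\{|s|:\pi(s\mid N)\ge\xi\}$. The manipulation cost is $f(\cS,\cR,\xi:\tau)=n-K_n$, and its expectation over $\tau$ is $f(\cS,\cR,\xi)$. Finally,
$$\Po(\cS,\cR,\xi)=\frac{f(\cS,\cR,\xi)}{f(\cS)},\qquad \APo(\cS,\cR,\xi)=\lim_{n\to\infty}\Po(\cS,\cR,\xi).$$
\end{definition}

\section{Computing APoLDP}

We begin with the denominator. Let $\alpha=1-\sup\{|x|:x\in W,\ 0\le x\le\lambda\}$. Here and below, a supremum of $|x|$ over the empty set is $0$. For plurality, $\alpha=\sum_i\max\{0,\lambda_i-\lambda_1\}$.

\begin{lemma}\label{lem:alpha}
We have $f(\cS)/n\to\alpha>0$.
\end{lemma}
\begin{proof}
Positivity follows from $\lambda\notin\overline W$. If $x\in W$ and $0\le x\le\nu$, then $x/(n+C)$ lies in $W$ and below $\lambda$. This gives $\liminf f(\cS)/n\ge\alpha$. Conversely, take $x\in W$ with $0\le x\le\lambda$. The $a_l$ are integral, so after shrinking $x$ slightly we can approximate it by a rational $x'\geq0$ that has the same cell and support and is strictly below $\lambda$. If $b$ is a common denominator of its entries, then for large $n$ the attacker can retain the histogram $b\lfloor n/b\rfloor x'$.
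\end{proof}

For the numerator, let $B=\prod_j[0,\hat\tau_j]$ and $B'=B\setminus\{0,\hat\tau\}$. For $U\subseteq\R^d$ put
$$\OPT(U)=1-\sup\{|y|:y\in B,\ Qy\in U\}.$$
For a convex rule, $\OPT(W)$ is the value of a linear program. For plurality, the substitution $x=n(\hat\tau-y)$ shows that $n\,\OPT(W)$ is the quantity $\OPT_{\mathrm{LP}(\hat\tau)}$ of \cite{tao}.

The general formula also involves fluctuations. Let $H=\{z\in\R^d:\one\cdot z=0\}$ and
$$V(y)=\sum_jy_j\big(\diag(q_j)-q_jq_j^\top\big).$$
For nonzero $y\ge0$ this operator is positive definite on $H$, and inverses are taken on $H$. For $y\in B'$, let $Z(y,g)$ be the nondegenerate Gaussian vector on $H$ with mean and covariance
$$\mu(y,g)=-V(y)V(\hat\tau)^{-1}Qg,\qquad \Sigma(y)=\big(V(y)^{-1}+V(\hat\tau-y)^{-1}\big)^{-1}.$$
Let $T(y)=\{z\in\R^d:Qy+\eta z\in W\text{ for all small }\eta>0\}$ be the set of winning directions at $Qy$. Define
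\begin{align*}
\psi(y,h,g)&=\Pr[Qh+Z(y,g)\in T(y)] \qquad (h\in\R^k),\\
\Psi(y,g)&=\sup\{\psi(y,h,g): h_j\ge0\text{ whenever }y_j=0\},\\
M(\xi,g)&=\sup\{|y|:y\in B',\ \Psi(y,g)>\xi\},\\
F(\xi)&=1-\E\,M(\xi,G).
\end{align*}
We will see that $\psi$ is the limiting winning probability of retaining $ny+\sqrt n\,h$ voters. The function $F$ is nondecreasing and right-continuous, and $F(\xi-)$ denotes its left limit.

\begin{theorem}\label{thm:main}
The following hold for every hyperplane rule and every LDP mechanism.
\begin{enumerate}
\item[(i)] For every $\xi\in(0,1)$,
$$\frac{F(\xi-)}{\alpha}\le\liminf_{n\to\infty}\Po(\cS,\cR,\xi)\le\limsup_{n\to\infty}\Po(\cS,\cR,\xi)\le\frac{F(\xi)}{\alpha}.$$
Hence $\APo(\cS,\cR,\xi)=F(\xi)/\alpha$ for all but countably many $\xi$.
\item[(ii)] We have $F(0+)=\OPT(W^+)$ and $F(1-)=\OPT(W^-)$. Hence APoLDP exists and has the same value for all $\xi$ if and only if $\OPT(W^+)=\OPT(W^-)$. For a given rule and mechanism, this equality holds for Lebesgue-almost every $\lambda$.
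\item[(iii)] If the rule is convex and $P$ has rank $d$, then $F$ is continuous, so $\APo(\cS,\cR,\xi)=F(\xi)/\alpha$ for every $\xi\in(0,1)$. This includes plurality with randomized response or Laplace.
\end{enumerate}
\end{theorem}

For convex rules we can say more. Consider the game value
$$v=\max_{y\ge0,\ |y|=1}\ \min_l\ a_l\cdot Qy .$$

\begin{theorem}\label{thm:tri}
For every convex rule, every LDP mechanism and every $\xi\in(0,1)$:
\begin{enumerate}
\item[(a)] If $v>0$, then $f(\cS,\cR,\xi)=n\,\OPT(W)+\beta(\xi)\sqrt n+o(\sqrt n)$, where $\beta(\xi)$ is the finite constant in Eq~\eqref{eq:beta}.
\item[(b)] If $v<0$, then $\OPT(W)=1$ and $f(\cS,\cR,\xi)\ge n-C\ln(2/\xi)$.
\item[(c)] If $v=0$, then $F(0+)=\OPT(W)<1$ and $F(1-)=1$.
\end{enumerate}
In particular, $\APo(\cS,\cR,\xi)=\OPT(W)/\alpha$ holds for all $\xi\in(0,1)$ if and only if $v\ne0$.
\end{theorem}

This contains the main theorem of \cite{tao}. Under \eqref{eq:sign}, either some report has $q_{1j}>q_{ij}$ for all $i\geq2$, which gives $v>0$, or all the differences $q_{1j}-q_{ij}$ are negative, which gives $v<0$.

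The proofs are arranged as follows.
\begin{itemize}
\item Section~\ref{sec:law} finds the law of $\Gamma$ given the realization.
\item Section~\ref{sec:bounds} optimizes over the attacker's choices and proves Theorem~\ref{thm:main}(i).
\item Section~\ref{sec:robust} proves Theorem~\ref{thm:main}(ii) and Theorem~\ref{thm:tri}(c).
\item Section~\ref{sec:cont} proves Theorem~\ref{thm:main}(iii), and Section~\ref{sec:rate} proves Theorem~\ref{thm:tri}(a) and (b).
\end{itemize}

\subsection{The Retained Voters under a Fixed Realization}\label{sec:law}

Since $\nu$ is fixed, the true types are not independent given the reports. We compare them with independent types. For an integer vector $s\geq0$, let $X(s)$ be the histogram of $|s|$ independent draws, of which $s_j$ have law $q_j$.

\begin{lemma}\label{lem:post}
For every $N$ and $s$,
\begin{equation}\label{eq:post}
\Pr[\Gamma=x\mid N]=\frac{\Pr[X(s)=x]\,\Pr[X(N-s)=\nu-x]}{\Pr[X(N)=\nu]},
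\end{equation}
where $N$ is treated as fixed on the right. Moreover, $R(N)=n^{-(d-1)/2}/\Pr[X(N)=\nu]$ satisfies $\E R(N)\le C$.
\end{lemma}
\begin{proof}
Let $\Pr_0$ be the model in which the true types are independent with law $\lambda$, and let $E$ be the event that their histogram is $\nu$. Conditioning $\Pr_0$ on $E$ gives our model, with the voters in random order. Under $\Pr_0$, given all reports, the true types are independent, and a voter who reported $j$ has law $q_j$. Conditioning further on $E$ gives \eqref{eq:post}.

By Bayes' rule, $\Pr[N]=\Pr_0[N]\Pr[X(N)=\nu]/\Pr_0[E]$. Hence $\E R(N)=n^{-(d-1)/2}/\Pr_0[E]$, which is bounded by Stirling's formula.
\end{proof}

Let $\varphi_V$ be the density of $\mathcal N(0,V)$ on $H$, with respect to Lebesgue measure in the first $d-1$ coordinates.

\begin{lemma}\label{lem:llt}
For $s\neq0$ we have $\max_x\Pr[X(s)=x]\le C|s|^{-(d-1)/2}$. If $s/n\to y\ne0$, then uniformly over integer vectors $x$ with $\one\cdot x=|s|$,
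$$n^{(d-1)/2}\Pr[X(s)=x]=\varphi_{V(y)}\big((x-Qs)/\sqrt n\big)+o(1).$$
\end{lemma}
\begin{proof}
Drop the last coordinate. For $\omega\in[-\pi,\pi]^{d-1}$, the characteristic function $\chi_j$ of one draw from $q_j$ satisfies
$$|\chi_j(\omega)|^2\le1-2\sum_{u<d}q_{dj}q_{uj}(1-\cos\omega_u)\le e^{-c\|\omega\|^2}.$$
Fourier inversion gives the first bound. By the central limit theorem, the characteristic function of $(X(s)-Qs)/\sqrt n$ converges pointwise to that of $\mathcal N(0,V(y))$. On $\sqrt n[-\pi,\pi]^{d-1}$ it is dominated by $e^{-c\|\omega\|^2|s|/n}$. Fourier inversion and dominated convergence give the second statement.
\end{proof}

Whenever we assume $g_n\to g$, we mean a deterministic sequence of realizations, possibly along a subsequence of the integers.

\begin{lemma}\label{lem:clt}
If $g_n\to g$ and $s/n\to y\in B'$, then, conditionally on $N$, we have $Z_n:=(\Gamma-Qs)/\sqrt n\Rightarrow Z(y,g)$.
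\end{lemma}
\begin{proof}
We have $(\nu-QN)/\sqrt n\to-Qg$. By \eqref{eq:post} and Lemma~\ref{lem:llt}, the density of the law of $Z_n$ with respect to the law of $(X(s)-Qs)/\sqrt n$ is, uniformly in its argument $z$,
$$\frac{\varphi_{V(\hat\tau-y)}(-Qg-z)}{\varphi_{V(\hat\tau)}(-Qg)}+o(1).$$
The main term is bounded and continuous, and the reference law tends to $\mathcal N(0,V(y))$. So $Z_n$ tends to the law with density proportional to $\varphi_{V(y)}(z)\varphi_{V(\hat\tau-y)}(-Qg-z)$. Completing the square gives covariance $\Sigma(y)$ and mean $-\Sigma(y)V(\hat\tau-y)^{-1}Qg=\mu(y,g)$.
\end{proof}

\subsection{Upper and Lower Bounding $f(\cS,\cR,\xi:\tau)$}\label{sec:bounds}

For $y\in B'$, let $I(y)=\{l:a_l\cdot Qy=0\}$. For small $\eta>0$, the point $Qy+\eta z$ has the signs of $Qy$ outside $I(y)$ and the signs of $z$ on $I(y)$. So membership of $z$ in $T(y)$ depends only on the signs of $a_l\cdot z$ for $l\in I(y)$. In particular,
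\begin{equation}\label{eq:inv}
\psi(y,h-ty,g)=\psi(y,h,g)\qquad\text{for all }t\in\R .
\end{equation}
For $l\in I(y)$, the vector $a_l$ is not a multiple of $\one$, because $|Qy|>0$. Hence $a_l\cdot Z(y,g)$ has a bounded density, and $\psi$ is continuous in $(h,g)$. It follows that $\Psi(y,\cdot)$ and $M(\xi,\cdot)$ are lower semicontinuous, so the expectation defining $F$ makes sense.

\begin{lemma}\label{lem:sandwich}
If $g_n\to g$, then
$M(\xi,g)\le\liminf K_n/n\le\limsup K_n/n\le M(\xi-,g)$.
\end{lemma}

Theorem~\ref{thm:main}(i) follows from this lemma. Indeed, $K_n$ is a function of $n$ and $g_n$. By \eqref{eq:G} and Skorokhod's representation theorem, we may assume that $g_n\to G$ almost surely. Since $0\le K_n/n\le1$, Fatou's lemma and monotone convergence give
$$1-F(\xi)\le\liminf\E K_n/n\le\limsup\E K_n/n\le1-F(\xi-).$$
It remains to apply Lemma~\ref{lem:alpha} and to note that a monotone function has at most countably many jumps.

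To prove Lemma~\ref{lem:sandwich} we need the next claim, in which $h_n$ may be unbounded.

\begin{claim}\label{cl:win}
Suppose that $g_n\to g$ and $s/n\to y$. If $y=\hat\tau$, then $\pi(s\mid N)=0$ for large $n$. If $y\in B'$ and $h_n=(s-ny)/\sqrt n$, then $\pi(s\mid N)-\psi(y,h_n,g)\to0$.
\end{claim}
\begin{proof}
If $y=\hat\tau$, only $o(n)$ voters are deleted, so $\Gamma/n\to\lambda\notin\overline W$ uniformly over all outcomes.

Let $y\in B'$. Lemma~\ref{lem:clt} shows that $\Gamma/n\to Qy$ in probability. With probability tending to $1$, therefore, $\Gamma$ has the signs of $Qy$ outside $I(y)$. Since $\Gamma=nQy+\sqrt n(Qh_n+Z_n)$, on this event $\Gamma\in W$ holds exactly when $Qh_n+Z_n\in T(y)$.

Couple $Z_n$ and $Z=Z(y,g)$ so that $Z_n\to Z$ almost surely. Replacing $Z_n$ by $Z$ can change membership in $T(y)$ only if $|a_l\cdot(Qh_n+Z)|\le|a_l\cdot(Z_n-Z)|$ for some $l\in I(y)$. The right side tends to $0$, and $a_l\cdot Z$ has a bounded density. So this event has probability tending to $0$, whatever the vectors $h_n$ are.
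\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
For the lower bound, take $y\in B'$ with $\Psi(y,g)>\xi$. Choose $h$ with $\psi(y,h,g)>\xi$ and with $h_j\ge0$ whenever $y_j=0$. By \eqref{eq:inv}, we may subtract a large multiple of $y$ and assume also that $h_j<g_j$ whenever $y_j=\hat\tau_j$. Then $s=\lfloor ny+\sqrt n\,h\rfloor$ satisfies $0\le s\le N$ for large $n$. By Claim~\ref{cl:win}, $\pi(s\mid N)\to\psi(y,h,g)>\xi$. Hence $\liminf K_n/n\ge|y|$.

For the upper bound, take optimal vectors $s$ and pass to a subsequence on which $s/n\to y\in B$ with $|y|=\limsup K_n/n$. There is nothing to prove if $y=0$, and Claim~\ref{cl:win} excludes $y=\hat\tau$. Otherwise, $h_n$ is nonnegative in every coordinate where $y$ vanishes, so Claim~\ref{cl:win} gives $\Psi(y,g)\ge\xi$. Thus $|y|\le M(\xi',g)$ for every $\xi'<\xi$.
\end{proof}

\subsection{Robustness---a Necessary and Sufficient Condition}\label{sec:robust}

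Let $y\in B'$. Call an open cell $D$ {\it adjacent} if $Qy\in\overline D$. If its signs are $\sigma_l\in\{\pm1\}$, put
$$D_y=\{z:\sigma_l\,a_l\cdot z>0\text{ for all }l\in I(y)\}.$$
As $D$ ranges over the adjacent open cells, these sets partition the complement of the hyperplanes $a_l^\perp$, $l\in I(y)$. The set $D_y$ lies in $T(y)$ if $D$ is winning, and misses $T(y)$ if $D$ is losing. Each $D_y$ is nonempty, open and invariant under translation by multiples of $Qy\notin H$. Hence it meets every translate of $H$, and $\Pr[Qh+Z(y,g)\in D_y]>0$. We conclude that, for all $h$ and $g$,
\begin{equation}\label{eq:01}
\psi(y,h,g)>0\iff Qy\in W^+,\qquad \psi(y,h,g)=1\iff Qy\in W^- .
\end{equation}
For $b>0$, let $B_b=\{y\in B:|y|\ge b,\ Qy\in W^+\}$. Since $Q\hat\tau\notin W^+$, this is a compact subset of $B'$.

\begin{lemma}\label{lem:ends}
For every $g$, we have $M(0+,g)=1-\OPT(W^+)$ and $M(1-,g)=1-\OPT(W^-)$.
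\end{lemma}
\begin{proof}
The first equality and the inequality $M(1-,g)\ge1-\OPT(W^-)$ follow from \eqref{eq:01}. For the reverse inequality, fix $b>1-\OPT(W^-)$. It suffices to bound $\Psi(\cdot,g)$ away from $1$ on $B_b$.

Take $y\in B_b$, and take $h$ with $h_j\ge0$ whenever $y_j=0$. By \eqref{eq:inv} we may assume that $h_j<0$ whenever $y_j=\hat\tau_j$. For small $\eta>0$, the point $y+\eta h$ lies in $B$ and has coordinate sum above $1-\OPT(W^-)$. So $Q(y+\eta h)\notin W^-$. Along a sequence $\eta\to0$, these points lie in the closure of a single losing open cell $D$. This cell is adjacent, and $\sigma_l\,a_l\cdot Qh\ge0$ for $l\in I(y)$. Hence $Qh+D_y\subseteq D_y$, and
$$\psi(y,h,g)\le1-\Pr[Z(y,g)\in D_y].$$
Only finitely many sets occur as $D_y\cap H$, and each is nonempty and open in $H$. For each such set $E$, the function $y'\mapsto\Pr[Z(y',g)\in E]$ is continuous and positive on the compact set $B_b$. It is therefore bounded away from $0$.
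\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Lemma~\ref{lem:ends} and bounded convergence give $F(0+)$ and $F(1-)$. If they agree, then $F$ is constant and part (i) gives the same limit for every $\xi$. If they differ, then $F$ takes different values at two of its continuity points.

For the last assertion, write $y_j=\hat\tau_jt_j$. Then $Qy=\diag(\lambda)P^\top t$. For an open cell $D$, let $\Lambda_D$ be the set of positive probability vectors $\lambda$ such that $\diag(\lambda)P^\top t\in D$ for some $t\in[0,1]^k$. This set is semialgebraic, being a projection of a semialgebraic set. For a nonempty semialgebraic set $\Lambda$, the set $\overline\Lambda\setminus\Lambda$ has smaller dimension than $\Lambda$ \cite[Section 2.8]{bcr}. So almost every $\lambda$ in the simplex avoids all the sets $\overline{\Lambda_D}\setminus\Lambda_D$.

Fix such a $\lambda$. Suppose that $y\in B\setminus\{0\}$ and $Qy\in\overline D$, where $D$ is winning. Approximate the positive vector $Qy$ by points of $D$, divide them coordinatewise by the positive vector $P^\top t$, and normalize. This shows that $\lambda\in\overline{\Lambda_D}$, and hence $\lambda\in\Lambda_D$. So some $y^\circ\in B$ has $Qy^\circ\in D$. For $0<\eta\le1$, the point $(1-\eta)y+\eta y^\circ$ lies in $B$ and is mapped by $Q$ into $D\subseteq W^-$. Letting $\eta\to0$ gives $\OPT(W^-)\le\OPT(W^+)$. The opposite inequality follows from $W^-\subseteq W^+$.
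\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}(c)]
If $v=0$, then a small positive multiple of a maximizer in the definition of $v$ lies in $B$ and is mapped into $W$. So $\OPT(W)<1$. No point of $B$ is mapped into $W^-$, so $\OPT(W^-)=1$. Now apply Theorem~\ref{thm:main}(ii).
\end{proof}

\subsection{Continuity in the Winning Probability}\label{sec:cont}

For the rest of Section~4 the rule is convex. Put $A=\max_l\|a_l\|$.

\begin{lemma}\label{lem:shift}
Fix $y\in B'$ and $\eta>0$. Suppose that replacing $(h,g)$ by $(h',g')$ increases $a_l\cdot(Qh+\mu(y,g))$ by at least $\eta$ for every $l\in I(y)$. Then
$$\Phi^{-1}\big(\psi(y,h',g')\big)\ge\Phi^{-1}\big(\psi(y,h,g)\big)+\eta/A .$$
\end{lemma}
\begin{proof}
Here $T(y)=\{z:a_l\cdot z\ge0\text{ for }l\in I(y)\}$. Write $Z=\mu+\Sigma(y)^{1/2}\zeta$, where $\zeta$ is standard Gaussian on $H$. Since $\Sigma(y)\preceq V(y)\preceq \mathrm{Id}$, the new set of winning $\zeta$ contains the $(\eta/A)$-neighborhood of the old set. The Gaussian isoperimetric inequality \cite{borell} states that the $r$-neighborhood of a set of standard Gaussian measure $\Phi(t)$ has measure at least $\Phi(t+r)$. This gives the lemma.
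\end{proof}

\begin{lemma}\label{lem:rank}
The design matrices of randomized response and Laplace are nonsingular.
\end{lemma}
\begin{proof}
The first is a positive multiple of $(e^\epsilon-1)\mathrm{Id}+\one\one^\top$. For the second, let $\rho=e^{-\epsilon/(2m-2)}$. Multiply rows $1$ and $m$ by $2\rho$, and the other rows by $2\rho/(1-\rho^2)$. The result is the Toeplitz matrix $(\rho^{2|j-u|})$ minus a diagonal matrix. The entries of the latter are $(1-\rho)^2$ or $(1-\rho)/(1+\rho)$, and both are less than $1-\rho$. The eigenvalues of the Toeplitz matrix are at least
$$\min_\omega\sum_{t\in\mathbb Z}\rho^{2|t|}e^{it\omega}=\frac{1-\rho^2}{1+\rho^2}>1-\rho .$$
So the difference is positive definite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Fix $\xi$. If $M(\xi,g)<M(\xi-,g)$, then $\sup_{y\in B_b}\Psi(y,g)=\xi$ for every rational $b$ strictly between these two numbers. It is thus enough to show that $\Pr[\sup_{y\in B_b}\Psi(y,G)=\xi]=0$ for each $b>0$. By compactness, it is enough to give each $y_0\in B_b$ a neighborhood $U$ in $B_b$ with $\Pr[\sup_{y\in U}\Psi(y,G)=\xi]=0$.

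If $I(y_0)$ is empty, then $\Psi=1$ near $y_0$ and we are done. Otherwise, subtract a multiple of $Qy_0$ from an interior point of $W$ to obtain $z\in H$ with $a_l\cdot z>0$ for all $l\in I(y_0)$. The matrix $Q$ has rank $d$ and preserves coordinate sums. So there is a vector $w\neq0$ with $\one\cdot w=0$ and $\mu(y_0,w)=z$. Choose $U$ and $\gamma>0$ such that, for all $y\in U$, we have $I(y)\subseteq I(y_0)$ and $a_l\cdot\mu(y,w)\ge\gamma$ for $l\in I(y_0)$. By Lemma~\ref{lem:shift}, for all $g$ and all $\eta>0$,
$$\Phi^{-1}\Big(\sup_{y\in U}\Psi(y,g+\eta w)\Big)\ge\Phi^{-1}\Big(\sup_{y\in U}\Psi(y,g)\Big)+\eta\gamma/A .$$
Hence the supremum equals $\xi$ at no more than one point of each line parallel to $w$. Since $G$ has a density, Fubini's theorem shows that this event has probability $0$. Thus $F(\xi-)=F(\xi)$. Lemma~\ref{lem:rank} gives the last sentence of (iii).
\end{proof}

\subsection{The Second-Order Term}\label{sec:rate}

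Write $R=R(N)$. Eq~\eqref{eq:post} and Lemma~\ref{lem:llt} give, for all $x$,
\begin{equation}\label{eq:dom}
\begin{aligned}
\Pr[\Gamma=x\mid N]&\le CR\,\Pr[X(s)=x] &&\text{if }|s|\le n/2,\\
\Pr[\nu-\Gamma=x\mid N]&\le CR\,\Pr[X(N-s)=x] &&\text{if }|s|> n/2.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tri}(b)]
For every $s\ge0$, some $l$ has $a_l\cdot Qs\le v|s|$. So $\OPT(W)=1$, and Hoeffding's inequality gives $\Pr[X(s)\in W]\le e^{-c|s|}$. If $|s|\le n/2$, then \eqref{eq:dom} yields $\pi(s\mid N)\le CRe^{-c|s|}$. If $|s|>n/2$, then \eqref{eq:post} yields $\pi(s\mid N)\le n^{(d-1)/2}Re^{-c|s|}\le CRe^{-c|s|/2}$. Hence $K_n\le C\ln(2+R/\xi)$. Jensen's inequality and Lemma~\ref{lem:post} give $\E K_n\le C\ln(2/\xi)$.
\end{proof}

Now assume $v>0$. Fix $y^\circ\in B$ and $\gamma>0$ with $a_l\cdot Qy^\circ\ge\gamma$ for all $l$; this is a Slater point of the linear program. Let $\ell=1-\OPT(W)>0$, and let $Y^*=\{y\in B:Qy\in W,\ |y|=\ell\}$, a subset of $B'$. Call $(y,h)$ {\it admissible} for $g$ if $y\in Y^*$, if $h_j\ge0$ whenever $y_j=0$, and if $h_j\le g_j$ whenever $y_j=\hat\tau_j$. Define
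\begin{equation}\label{eq:beta}
M_2(\xi,g)=\sup\{\one\cdot h:(y,h)\text{ admissible for }g,\ \psi(y,h,g)>\xi\},\qquad\beta(\xi)=-\E M_2(\xi,G),
\end{equation}
where an empty supremum now means $-\infty$. Let $\Delta_n=(K_n-n\ell)/\sqrt n$.

\begin{claim}\label{cl:ui}
For fixed $\xi$, we have $\sup_n\E\Delta_n^2<\infty$.
\end{claim}

\begin{claim}\label{cl:conv}
If $g_n\to g$, then $\Delta_n\to M_2(\xi,g)$ in $[-\infty,\infty]$.
\end{claim}

In a Skorokhod representation, these claims make $\Delta_n$ uniformly integrable and almost surely convergent to $M_2(\xi,G)$. So the limit is integrable and $\E\Delta_n\to-\beta(\xi)$. This proves Theorem~\ref{thm:tri}(a). The final assertion of Theorem~\ref{thm:tri} then follows from (a)--(c) and Theorem~\ref{thm:main}(i). It remains to prove the claims.

\begin{proof}[Proof of Claim~\ref{cl:ui}]
By \eqref{eq:dom} and Hoeffding's inequality, for every $s$ and every $t\ge0$,
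$$\Pr\big[\|\Gamma-Qs\|>\|\nu-QN\|+t\sqrt n\ \big|\ N\big]\le CRe^{-ct^2}.$$
Put $\delta=C_1n^{-1/2}\big(1+\|g_n\|+\sqrt{\ln(2+R)}\big)$, where $C_1\geq1$ is large and depends on $\xi$. Then $(1-\delta)\hat\tau\le\tau\le(1+\delta)\hat\tau$. Moreover, for each $s$, the event that $|a_l\cdot(\Gamma-Qs)|\le n\delta$ for all $l$ has conditional probability greater than $\max\{\xi,1-\xi\}$. Consequently
$$\min_l a_l\cdot Qs\ge n\delta\quad\Longrightarrow\quad\pi(s\mid N)\ge\xi\quad\Longrightarrow\quad\min_l a_l\cdot Qs\ge-n\delta .$$

For an optimal $s$, the point $y=s/(n(1+\delta))$ lies in $B$, and $Q$ maps $(\gamma y+\delta y^\circ)/(\gamma+\delta)\in B$ into $W$. Hence $K_n/n\le(1+\delta)(1+\delta/\gamma)\ell$.

In the other direction, take $y^*\in Y^*$ and
$$s=\big\lfloor n(1-\delta)\big((1-C_2\delta)y^*+C_2\delta y^\circ\big)\big\rfloor .$$
If $\delta\le\min\{1/2,1/C_2\}$, then $0\le s\le N$ and $a_l\cdot Qs\ge nC_2\delta\gamma/2-C$ for all $l$. Since $n\delta\ge1$, this is at least $n\delta$ when the constant $C_2$ is large. Hence $K_n/n\ge\ell-C\delta$.

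So $|K_n/n-\ell|\le C\delta$ when $\delta$ is below a fixed positive constant, and the same bound is trivial otherwise. Finally, $\E[n\delta^2]=O(1)$ by Lemma~\ref{lem:post}.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:conv}]
Let $(y,h)$ be admissible with $\psi(y,h,g)>\xi$, and let $\eta>0$. For large $n$, the vector $s=\lfloor ny+\sqrt n(h-\eta y)\rfloor$ lies between $0$ and $N$. By \eqref{eq:inv} and Claim~\ref{cl:win}, it wins with probability greater than $\xi$. Letting $\eta\to0$ gives $\liminf\Delta_n\ge M_2(\xi,g)$.

Next take optimal vectors $s$, along a subsequence on which $\Delta_n$ tends to its upper limit and $s/n\to y$. Mixing with $y^\circ$ shows that $\OPT(W^-)=\OPT(W)$, so Lemmas~\ref{lem:sandwich} and~\ref{lem:ends} give $|y|=\ell$. Claim~\ref{cl:win} and \eqref{eq:01} give $Qy\in W$. Thus $y\in Y^*$, and $\Delta_n=\one\cdot h_n$ with $h_n=(s-ny)/\sqrt n$. Fix $\eta>0$ and $\xi'<\xi$. For large $n$, the pair $(y,h_n-\eta y)$ is admissible and has $\psi>\xi'$. Hence $\limsup\Delta_n\le M_2(\xi',g)$.

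Finally, if $(y,h)$ is admissible, then so is $(y,h+\eta(y^\circ-y))$. This change lowers $\one\cdot h$ by at most $\eta$. By Lemma~\ref{lem:shift}, it raises $\Phi^{-1}(\psi)$ by at least $\eta\gamma/A$. Therefore $M_2(\xi',g)\le M_2(\xi,g)+\eta$ when $\Phi^{-1}(\xi')=\Phi^{-1}(\xi)-\eta\gamma/A$. Let $\eta\to0$.
\end{proof}

\section{Property of APoLDP}

In this section the rule is plurality, and we make the dependence on $\epsilon$ explicit.

\subsection{Two Candidates}

Let $\phi=\lambda_2-\lambda_1>0$, so that $\alpha=\phi$. Both mechanisms report the true type with probability $(1+\theta)/2$. Here $\theta=(e^\epsilon-1)/(e^\epsilon+1)$ for randomized response, and $\theta=1-e^{-\epsilon/2}$ for Laplace.

\begin{theorem}\label{thm:two}
Fix $\xi\in(0,1)$ and let $z=\Phi^{-1}(\xi)$. If $\theta<\phi$, then $f(\cS,\cR,\xi)=n-O(1)$. If $\theta>\phi$, then
$$f(\cS,\cR,\xi)=\frac{\phi(1+\theta\phi)}{\theta+\phi}\,n+\frac{z\sqrt{\theta\phi(1-\theta^2)(1-\phi^4)(1+\theta\phi)}}{(\theta+\phi)^2}\,\sqrt n+o(\sqrt n).$$
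If $\theta=\phi$, then, with $u_0=z\sqrt{1-\phi^2}/\phi$,
$$\APo(\cS,\cR,\xi)=\frac1\phi-\frac{1-\phi^2}{2\phi}\left(\Phi(-u_0)+\one_{\{\xi<1/2\}}\int_{-\infty}^{u_0}\frac{2z^2\,d\Phi(u)}{(1+\phi^2)z^2+\phi^2u^2}\right).$$
\end{theorem}

\begin{proof}
Let $a=(1,-1)$ and $A_j=a\cdot q_j$. Direct calculation gives
$$\hat\tau=\Big(\frac{1-\theta\phi}2,\frac{1+\theta\phi}2\Big),\qquad A_1=\frac{\theta-\phi}{1-\theta\phi},\qquad A_2=-\frac{\theta+\phi}{1+\theta\phi}.$$
So $v=\max\{A_1,A_2\}$ has the sign of $\theta-\phi$, and the first case is Theorem~\ref{thm:tri}(b). Put $w(y)=a^\top V(y)a=\sum_jy_j(1-A_j^2)$. Then $w(\hat\tau)=(1-\theta^2)(1-\phi^2)/(1-\theta^2\phi^2)$. As $H$ is a line, $a\cdot Z(y,g)$ has mean $-(w(y)/w(\hat\tau))\,a\cdot Qg$ and variance $\sigma^2=w(y)w(\hat\tau-y)/w(\hat\tau)$.

Let $\theta>\phi$. The only point of $Y^*$ is $y=(\hat\tau_1,\hat\tau_2-\phi/|A_2|)$, and $0<y_2<\hat\tau_2$. The supremum in \eqref{eq:beta} is that of $h_1+h_2$ subject to $h_1\le g_1$ and $A_1h_1+A_2h_2+a\cdot\mu(y,g)>\sigma z$. It equals $-\sigma z/|A_2|$ plus a linear function of $g$. Hence $\beta(\xi)=\sigma z/|A_2|$, and the stated formula follows from
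$$\sigma^2=\frac{\theta\phi(1-\theta^2)(1-\phi^4)}{(\theta+\phi)^2(1+\theta\phi)} .$$

Let $\theta=\phi$. Then $A_1=0>A_2$, so only the points $y=(t\hat\tau_1,0)$ with $0<t\le1$ have $\Psi>0$, and $h=0$ is optimal for them. The mean of $a\cdot Z(y,g)$ is $t\phi g_2$, and its variance is $\frac14t^2(1-\phi^2)(2/t-1-\phi^2)$. We can write $G_2=\frac12\sqrt{1-\phi^2}\,U$ with $U$ standard normal. This gives
$$\Psi(y,G)=\Phi\Big(\phi U\big/\sqrt{2/t-1-\phi^2}\Big).$$
If $U>u_0$, then $t=1$ satisfies $\Psi>\xi$. If $U<u_0$ and $z\ge0$, then no $t$ does. If $U<u_0$ and $z<0$, the condition is $t<2z^2/((1+\phi^2)z^2+\phi^2U^2)$, and this bound is less than $1$. Multiply by $\hat\tau_1=(1-\phi^2)/2$, integrate over $U$, and apply Theorem~\ref{thm:main}(iii).
\end{proof}

\noindent\textbf{Remark.}
The leading terms for $\theta\ne\phi$ are due to Tao et al. The point $\theta=\phi$ violates \eqref{eq:sign}, but their two-candidate formulas include it and assign it the value $1/\phi$. The linear program gives $(1+\phi^2)/(2\phi)$ there. For every $\xi$, the true value lies strictly between these two numbers.

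\subsection{Multiple Candidates}

Order the rivals so that $\lambda_2\ge\dots\ge\lambda_m$, and put $r_i=\min\{1,\lambda_1/\lambda_i\}$. Then $r_2=\min_i r_i<1$ and $\sum_i\lambda_ir_i=1-\alpha$. To state the formula for randomized response, let $\kappa=e^\epsilon-1$ and $S=\sum_ir_i$, and define
$$u_i(T)=r_i-\frac{(1-r_i)T}{\kappa},\qquad t_i(T)=\min\Big\{u_i(T),\ \max\Big\{0,\ T-\sum_{j<i}u_j(T)\Big\}\Big\},$$
$$T^*=\min\Big\{\frac{\kappa r_2}{1-r_2},\ \frac{\kappa S}{\kappa+m-S}\Big\}.$$

\begin{theorem}\label{thm:multi}
Let $\xi\in(0,1)$.
\begin{enumerate}
\item[(i)] If $e^\epsilon<\lambda_2/\lambda_1$, then every $\epsilon$-LDP mechanism has $\APo=1/\alpha$, the largest possible value.
\item[(ii)] If $e^\epsilon>\lambda_2/\lambda_1$, then every $\epsilon$-LDP mechanism satisfies
$$\liminf_{n\to\infty}\Po(\cS,\cR,\xi)\ge1+\frac{1-\alpha}{\alpha}\cdot\frac{1-r_2}{e^\epsilon-r_2}.$$
Some $\epsilon$-LDP mechanism with three reported types has APoLDP equal to this bound.
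\item[(iii)] If $e^\epsilon>\lambda_2/\lambda_1$, then randomized response has
$$\APo(\cS,\cR,\xi)=\frac1\alpha\left(1-\frac{T^*+\kappa\sum_i\lambda_it_i(T^*)}{m+\kappa}\right).$$
\end{enumerate}
\end{theorem}

The threshold $\ln(\lambda_2/\lambda_1)$ was found in \cite[Theorem 2]{tao} for randomized response with $C_1$ strictly last. At the threshold itself, randomized response has $q_{1j}\le q_{2j}$ for all $j$, and $q_{11}\ge q_{i1}$ for all $i$. So $v=0$ there, and APoLDP is the nonconstant function $F(\xi)/\alpha$.

\begin{proof}
(i) For every $j$ we have $\lambda_1p_{j1}\le e^\epsilon\lambda_1p_{j2}<\lambda_2p_{j2}$. Hence $v<0$, and Theorem~\ref{thm:tri}(b) applies.

(ii) By Theorem~\ref{thm:main}, $\liminf\Po\ge\OPT(W)/\alpha$. Take $y\in B$ with $Qy\in W$. Write $y_j=\hat\tau_jt_j$ and $b_i=\sum_jt_jp_{ji}$, so that $(Qy)_i=\lambda_ib_i$. Winning gives $\lambda_ib_i\le\lambda_1b_1$. Summing the privacy inequalities with weights $1-t_j$ gives $1-b_2\le e^\epsilon(1-b_i)$. Thus
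$$1-r_2b_1\le e^\epsilon(1-b_i)\qquad\text{for all }i.$$
The case $i=1$ shows that $b_1\le b^*:=(e^\epsilon-1)/(e^\epsilon-r_2)$. Since $1-r_2b^*=e^\epsilon(1-b^*)$, the other cases then show that $b_i\le b^*$. Together with $\lambda_ib_i\le\lambda_1b^*$, this yields $b_i\le r_ib^*$. So $|y|\le b^*(1-\alpha)$ and $\OPT(W)\ge\alpha+(1-\alpha)(1-b^*)$, which is the stated bound.

For equality, take the mechanism with columns
$$p_1=\big((\tfrac12+\eta)b^*,\ (\tfrac12-\eta)b^*,\ 1-b^*\big),\qquad p_i=\big(\tfrac12r_ib^*,\ \tfrac12r_ib^*,\ 1-r_ib^*\big)\quad(i\ge2).$$
The largest likelihood ratio of the third report is $e^\epsilon$. For each of the other two reports it tends to $1/r_2<e^\epsilon$ as $\eta\to0$. So the mechanism is $\epsilon$-LDP for small $\eta>0$. The first report has $q_{11}>q_{i1}$ for all $i\geq2$, so $v>0$. The point $y=(\hat\tau_1,\hat\tau_2,0)$ has $Qy\in W$ and $|y|=b^*(1-\alpha)$. Now apply Theorem~\ref{thm:tri}(a).

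(iii) Again $q_{11}>q_{i1}$ for all $i\ge2$. So $v>0$, and it suffices to solve the linear program. With $y_j=\hat\tau_jt_j$ and $T=\sum_jt_j$, we have
$$(Qy)_i=\frac{\lambda_i(T+\kappa t_i)}{m+\kappa}.$$
Raising $t_1$ increases $|y|$ and every lead of $C_1$, so $t_1=1=u_1(T)$ at an optimum. The remaining constraints are then $0\le t_i\le u_i(T)$ for $i\ge2$. They can be met with sum $T$ exactly when $T\ge1$, $u_2(T)\ge0$ and $T\le\sum_iu_i(T)$. These conditions say that $1\le T\le T^*$.

For fixed $T$, the objective is largest when the coordinates $t_2,\dots,t_m$ are filled in order of decreasing $\lambda_i$. This gives $t_i=t_i(T)$. Now $T+\kappa u_i(T)=r_i(T+\kappa)$ is increasing in $T$. So is $T-\sum_{j<i}u_j(T)$, because each $u_j$ is nonincreasing. Hence every $T+\kappa t_i(T)$ is increasing, and the optimum is at $T=T^*$.
\end{proof}

\section{Numeric Examples}

Take randomized response with $\lambda=(0.4,0.6)$ and $\xi=1/2$. By Theorem~\ref{thm:two}, APoLDP is $5$ for $\epsilon<\ln1.5$, is $3.8$ at $\epsilon=\ln1.5$, and tends to $2.6$ as $\epsilon$ decreases to $\ln1.5$. A designer who wants the maximal value must therefore stay strictly below the threshold.

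In the experiments of \cite{tao}, Laplace outperformed randomized response on all the systems tested. This is not true in general. Let $\lambda=(2,1,3)/6$ and $e^{-\epsilon/4}=0.9$, so that $\alpha=1/6$. Under Laplace, the three types report $1$ with probabilities $0.55$, $0.45$ and $0.3645$. Retaining exactly the voters who report $1$ gives $Qy=(1.1,\,0.45,\,1.0935)/6$. Hence $v>0$ and $\APo\le3.3565$. For randomized response, Theorem~\ref{thm:multi}(iii), applied after sorting the rivals, gives $T^*=2\kappa$ and $\APo\approx3.91$.

\section{Discussion}

Continuity of $F$ can fail without the rank assumption. Take plurality with $\lambda=(1,1,2)/4$ and two reported types, the first of which has probabilities $3/4$, $3/4$ and $1/4$ under the three true types. Exchanging the first two coordinates fixes the range of $Q$ and commutes with every $V(y)$. So the first two coordinates of $Qh+\mu(y,g)$ agree. Thus $\Psi\le1/2$ everywhere, with equality when $(Qy)_1>(Qy)_3$. It follows that $F(\xi)=\OPT(W)=2/5$ for $\xi<1/2$, and $F(\xi)=1$ for $\xi\ge1/2$. At a jump of $F$ we prove only the two-sided bound of Theorem~\ref{thm:main}(i), and we do not claim that the limit exists.

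As in \cite{tao}, the numbers of candidates and reported types are fixed, and the attacker knows the true histogram. When $F$ is constant, its value $\OPT(W^+)$ is found by solving one linear program for each winning open cell. In the remaining cases $F$ is a Gaussian variational expression, and we make no claim about the complexity of evaluating it.

\section{Conclusion}

We have computed the asymptotic power of LDP against voter deletion for all hyperplane rules and all finite mechanisms, outside a countable set of winning probabilities. For plurality with randomized response or Laplace, there are no exceptional probabilities. The linear program of Tao et al.\ gives the right answer for all winning probabilities precisely when the game value $v$ is nonzero.

\begin{thebibliography}{99}

\bibitem{btt} J.~Bartholdi III, C.~Tovey, and M.~Trick. How hard is it to control an election? {\it Mathematical and Computer Modelling}, 16(8/9):27--40, 1992.

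\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F.~Roy. {\it Real Algebraic Geometry}. Springer, 1998.

\bibitem{borell} C.~Borell. The Brunn--Minkowski inequality in Gauss space. {\it Inventiones Mathematicae}, 30:207--216, 1975.

\bibitem{cheu} A.~Cheu, A.~Smith, and J.~Ullman. Manipulation attacks in local differential privacy. In {\it IEEE Symposium on Security and Privacy}, 2021.

\bibitem{hill} Q.~Hillebrand, P.~Manurangsi, V.~Suppakitpaisarn, and P.~Vajanopath. Decisive margins in differentially private voting. arXiv:2608.18772, 2026.

\bibitem{holst} L.~Holst. Some conditional limit theorems in exponential families. {\it Annals of Probability}, 9(5):818--830, 1981.

\bibitem{janson} S.~Janson. Moment convergence in conditional limit theorems. {\it Journal of Applied Probability}, 38(2):421--437, 2001.

\bibitem{kov} P.~Kairouz, S.~Oh, and P.~Viswanath. Extremal mechanisms for local differential privacy. arXiv:1407.1338, 2014.

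\bibitem{kas} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? {\it SIAM Journal on Computing}, 40(3):793--826, 2011.

\bibitem{kou} M.~Kouteck\'y, N.~Melissinos, T.~A.~Vu, and L.~Sabater. Continuous computational social choice: A case study in bribery. arXiv:2608.25444, 2026.

\bibitem{mpr} E.~Mossel, A.~D.~Procaccia, and M.~Z.~R\'acz. A smooth transition from powerlessness to absolute power. {\it Journal of Artificial Intelligence Research}, 48:923--951, 2013.

\bibitem{shvets} A.~Shvets. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029, 2026.

\bibitem{tao} L.~Tao, L.~Chen, L.~Xu, and W.~Shi. Local differential privacy meets computational social choice -- resilience under voter deletion. In {\it IJCAI}, pages 3940--3946, 2022. arXiv:2205.00771.

\bibitem{xc} L.~Xia and V.~Conitzer. Generalized scoring rules and the frequency of coalitional manipulability. In {\it ACM Conference on Electronic Commerce}, pages 109--118, 2008.

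\end{thebibliography}
\end{document}
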